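\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathscr{J}}
\newcommand{\Hh}{\mathcal{H}^1}
\newcommand{\Sl}{\mathcal{S}_{\ell}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{remark}[definition]{Remark}
\numberwithin{equation}{section}

\title[Loops in optimal free Dirichlet regions]{On loops in optimal free Dirichlet regions in normed spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
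The average distance problem asks for a compact connected set of length at most $\ell$ which is on average closest to a compactly supported probability measure $\mu$ on $\R^d$. For the Euclidean norm, O'Brien recently proved that minimizers have an atom and are finite trees, provided $\mu(B_r(x))=o(r)$ for every $x$. We keep this hypothesis and the linear cost, and measure distance and length in another norm. For differentiable norms, both conclusions survive. For the Manhattan norm, both fail in every dimension $d\ge3$, and the largest number of independent loops in a minimizer is exactly $\lfloor d/2\rfloor-1$. Over all norms on $\R^d$, $d\ge5$, the largest number of loops lies between $2^{d-5}$ and $(d+2)^22^{d-1}$. The measures in these examples are singular. For a polyhedral norm in high dimension, we also obtain a closed curve as the unique minimizer for a measure with bounded density.
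\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This paper concerns the \textit{average distance problem} of Buttazzo, Oudet, and Stepanov \cite{BOS}, posed in a normed space $X=(\R^d,\|\cdot\|)$ with $d\ge2$. Distances, balls, and the Hausdorff measure $\Hh$ will all be those of $X$. Fix a compactly supported Borel probability measure $\mu$ and a budget $\ell>0$, and set
\[
\J(\Sigma):=\int_X\dist(x,\Sigma)\,d\mu(x),
\]
\[
\Sl:=\{\Sigma\subseteq X \mid \Sigma\text{ is nonempty, compact, connected, and }\Hh(\Sigma)\le\ell\}.
\]
A \textit{minimizer} is a set at which $\J$ attains its infimum over $\Sl$.

\begin{lemma}[Existence of minimizers]
A minimizer exists for every $X$, $\mu$, and $\ell$.
\end{lemma}
\begin{proof}
Sets in $\Sl$ have diameter at most $\ell$, so a minimizing sequence is bounded. Apply the theorems of Blaschke and Go\l\k{a}b \cite[Section 4.4]{AT}.
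\end{proof}

\subsection{Motivation and history}

One thinks of $\Sigma$ as a transport network and of $\mu$ as its users. A loop then looks wasteful, since a piece of it can be removed and spent elsewhere without disconnecting the network. In Euclidean space this intuition is correct. Buttazzo and Stepanov \cite{BS} showed, for suitably integrable densities in the plane, that minimizers are finite trees with triple junctions. Paolini and Stepanov \cite{PS} excluded loops in every dimension. Stepanov \cite{St} reduced the rest of the description to the existence of an \textit{atom}, meaning a point $\sigma\in\Sigma$ with
\[
\mu(\{x\mid \dist(x,\Sigma)=\|x-\sigma\|\})>0.
\]
O'Brien, Kobayashi, and Kim \cite{OKK} found atoms for certain powers of the distance. O'Brien \cite[Theorems 1.6 and 1.7]{OB} then did so for a class of costs which includes the linear cost considered here, assuming that
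\begin{equation}\label{H}\tag{H}
\mu(B_r(x))=o(r)\quad\text{as }r\to0,\text{ for every }x.
\end{equation}

Some hypothesis is needed, as any set in $\Sl$ is optimal for a measure that it supports; compare \cite[Remark 3.6]{OB}. For explicit Euclidean minimizers, see \cite{Ti,BCT}. We are not aware of earlier work on the topology of minimizers for other norms, although shortest networks in normed spaces are well studied \cite{LM,Sw}.

O'Brien's proof is a comparison at second order. If there is no atom, one can save length $\epsilon$ at a cost which is negligible next to the gain, of order at least $\epsilon^2$, from attaching a small cross. The cost is negligible because the norm has a derivative, while the constant in the gain deteriorates with the dimension. This suggests where the theorem might stop.

Consider a segment parallel to an axis in the Manhattan space $\ell_1^d$. Suppose it serves one unit of mass per unit length in each of $q$ transverse coordinate directions. Opening a gap of length $g$ costs $qg^2/4$. A spike of length $\epsilon$ helps only one direction and gains $\epsilon^2$. Opening $b$ loops by $\epsilon/b$ each should therefore be unprofitable once $q$ exceeds about $4b$. We show that this local count governs global minimizers.

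\subsection{Main results and outline}

In Section \ref{sec:smooth}, we adapt O'Brien's argument to every norm for which the barycentre field of \cite{OKK,OB} makes sense.

\begin{theorem}[Differentiable norms]\label{thm:smooth}
Assume \eqref{H}, and assume the norm is differentiable away from the origin. Then every minimizer is a finite tree, and each of its endpoints is an atom.
\end{theorem}

We make no claim about triple junctions, since shortest networks for differentiable norms can have vertices of degree $d+1$ \cite{LM}.

Our main result describes what happens for the Manhattan norm. Define the \textit{number of loops} $b(\Sigma)$ to be the supremum of the first Betti numbers of the connected finite graphs which embed in $\Sigma$.

\begin{theorem}[Number of loops for the Manhattan norm]\label{thm:l1}
Let $X=\ell_1^d$.
\begin{enumerate}
\item Under \eqref{H}, every minimizer satisfies $b(\Sigma)\le\lfloor d/2\rfloor-1$.
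\item For each integer $1\le b\le\lfloor d/2\rfloor-1$, there are a budget $\ell$ and a measure with $\mu(B_r(x))\le Cr^2$ for which the minimizer is unique, has exactly $b$ loops, and has no atom.
\end{enumerate}
\end{theorem}

Thus loops first appear in dimension four, where the boundary of a square is a minimizer. Other norms allow far more of them.

\begin{theorem}[Number of loops for general norms]\label{thm:general}
For every norm on $\R^d$ and every $\mu$ satisfying \eqref{H}, minimizers satisfy $b(\Sigma)<(d+2)^22^{d-1}$. For $d\ge5$, there are a norm, a budget, and a measure with $\mu(B_r(x))\le Cr^2$ whose unique minimizer has $2^{d-5}$ loops.
\end{theorem}

The upper bounds are proved in Section \ref{sec:upper}, and the examples are constructed in Section \ref{sec:examples}. There we also show that in $\ell_1^3$, where loops are impossible, the other conclusions of \cite{OB} already fail.

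\begin{theorem}[Infinitely many endpoints]\label{thm:comb}
In $\ell_1^3$, there are a budget and a measure with $\sup_x\mu(B_r(x))=o(r)$ whose unique minimizer has infinitely many endpoints and no atom.
\end{theorem}

The measures in these examples are singular. For loops in $\ell_1^d$ one cannot use an absolutely continuous measure, by Corollary \ref{cor:l1}. For general norms, however, even a bounded density does not exclude loops.

\begin{theorem}[A loop for a bounded density]\label{thm:ac}
For some dimension $d$, some polyhedral norm on $\R^d$, and some budget, there is a finite union of $d$-dimensional convex polytopes whose uniform measure has the boundary of a square as its unique minimizer. This minimizer has no atom.
\end{theorem}

\subsection{Notation}

We write $B_r(x)$ for open balls, $e_1,\dots,e_d$ for the standard basis, $\chi_A$ for indicator functions, and $t_+=\max\{t,0\}$. The measure of a subset $A$ of a line or circle is $|A|$. The space $Y\oplus_1Z$ carries the norm $\|y\|+\|z\|$.

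Given $\Sigma\in\Sl$, fix a Borel closest-point projection $\pi:X\to\Sigma$ and put
\[
\nu:=\pi_\#\mu,\qquad z(x):=x-\pi(x).
\]
A point $\sigma\in\Sigma$ is a \textit{noncut point} if $\Sigma\setminus\{\sigma\}$ is connected.

We use the following standard facts \cite{AT,Ki}. A connected set has length at least its diameter. Each $\Sigma\in\Sl$ is arcwise connected, locally connected, and rectifiable, and $\Hh(\Sigma\cap B_r(\sigma))=2r+o(r)$ at $\Hh$-a.e.\ $\sigma\in\Sigma$. Eilenberg's inequality states that $\int\#(A\cap f^{-1}(t))\,dt\le\Hh(A)$ for $1$-Lipschitz $f$. Finally, \eqref{H} implies $\mu(\Sigma)=0$.

A \textit{polygonal tree} is a piecewise affine map from a finite tree $T$ into $X$, not necessarily injective. Its length is its total variation. Inside $\dist$ and $\J$, we write $T$ for its image. We denote the total variation of a Lipschitz map $f$ on $T$ by $\Var f$.

Every $\Sigma\in\Sl$ is a Hausdorff limit of polygonal trees of length at most $\ell$. Indeed, join the points of a fine net one at a time by arcs in $\Sigma$, stopping each arc when it meets the previous ones, and then replace short subarcs by chords.

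\section{Differentiable norms and the barycentre field}\label{sec:smooth}

We first record two tools which hold for every norm, and then prove Theorem \ref{thm:smooth}.

\subsection{Preliminary results}

\begin{lemma}[Neighbourhoods of noncut points, {\cite[Lemma 6.1]{BS}}]\label{lem:noncut}
In a locally connected metric continuum with more than one point, each noncut point has connected open neighbourhoods of arbitrarily small diameter whose complements are connected.
\end{lemma}

Let $w_1,\dots,w_N$ be a $\frac12$-net of the unit sphere of $X$. Put $\kappa=1/(2N)$ and $K_\epsilon=\bigcup_i[0,\epsilon w_i/N]$. Then $\Hh(K_\epsilon)\le\epsilon$, and the triangle inequality gives
\begin{equation}\label{eq:star}
\dist(x,K_\epsilon)\le\|x\|-\kappa\epsilon\qquad\text{whenever }\|x\|\ge\epsilon.
\end{equation}
The next lemma is a version of \cite[Lemma 3.6]{PS}.

\begin{lemma}[Quadratic cost of saving length]\label{lem:quad}
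Let $\Sigma$ be a minimizer with $\mu(\Sigma)=0$. Let $\Sigma_n\subseteq\Sigma$ be continua with $\Hh(\Sigma_n)\le\ell-\epsilon_n$, where $\epsilon_n\to0^+$ and $\nu(\Sigma\setminus\Sigma_n)\to0$. Then $\J(\Sigma_n)-\J(\Sigma)\ge c\epsilon_n^2$ for some $c>0$ and all large $n$. In particular, $\Hh(\Sigma)=\ell$.
\end{lemma}
\begin{proof}
Cover $\Sigma_n$ by $O(1/\epsilon_n)$ balls of radius $\kappa\epsilon_n/2$ centred on $\Sigma_n$. For large $n$, the points $x$ with $\pi(x)\in\Sigma_n$ and $\|z(x)\|\ge\epsilon_n$ have mass at least $\frac12$. So mass at least $c'\epsilon_n$ of them project into a single ball, with centre $\sigma$ say. By \eqref{eq:star}, attaching $\sigma+K_{\epsilon_n}$ to $\Sigma_n$ lowers each of their distances by at least $\kappa\epsilon_n/2$. The resulting set lies in $\Sl$, which proves the inequality. For the last claim, take $\Sigma_n=\Sigma$.
\end{proof}

\subsection{Existence of atoms}

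The argument below follows the plan of \cite[Theorems 3.3 and 4.9]{OB}.

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
Let $u(x)\in X^*$ be the derivative of the norm at $z(x)$, which is defined $\mu$-a.e. The barycentre field is the density of $\pi_\#(u\mu)$ with respect to $\nu$.

Fix a noncut point $\sigma$, and take neighbourhoods $U_n$ as in Lemma \ref{lem:noncut}, with $\epsilon_n:=\diam U_n\to0$. Put $\Sigma_n=\Sigma\setminus U_n$ and choose $p_n\in\overline{U_n}\cap\Sigma_n$. Then $\Hh(\Sigma_n)\le\ell-\epsilon_n$.

Suppose first that $\pi_\#(u\mu)=0$. A differentiable norm is $C^1$ away from the origin, so there is a nondecreasing function $\omega\le2$ with $\omega(0^+)=0$ and
\[
\|z(x)+y\|\le\|z(x)\|+u(x)[y]+\|y\|\,\omega\bigl(\|y\|/\|z(x)\|\bigr).
\]
Take $y=\pi(x)-p_n$ and integrate over $\pi^{-1}(U_n)$. The linear term vanishes, so for every $R>0$,
\begin{align*}
\Delta_n&:=\int_{\pi^{-1}(U_n)}\bigl(\|x-p_n\|-\|z(x)\|\bigr)\,d\mu\\
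&\le\epsilon_n\omega(1/R)\nu(U_n)+2\epsilon_n\mu(B_{(R+1)\epsilon_n}(\sigma)).
\end{align*}
Comparing $\Sigma$ with $\Sigma_n\cup(p_n+K_{\epsilon_n})$ gives
\[
\Delta_n\ge\kappa\epsilon_n\bigl(\nu(U_n)-\mu(B_{2\epsilon_n}(\sigma))\bigr).
\]
Choose $R$ with $\omega(1/R)\le\kappa/2$. By \eqref{H}, we get $\nu(U_n)=o(\epsilon_n)$. Hence $\J(\Sigma_n)-\J(\Sigma)\le\epsilon_n\nu(U_n)=o(\epsilon_n^2)$, contradicting Lemma \ref{lem:quad}.

So $\pi_\#(u\mu)\ne0$, and there is a $\frac1\ell$-Lipschitz map $\xi:X\to X$ with $\Gamma:=\int u(x)[\xi(\pi(x))]\,d\mu>0$. The set $(\mathrm{id}+\epsilon_n\xi)(\Sigma_n)$ lies in $\Sl$, and its objective value is at most
\[
\J(\Sigma)-\Gamma\epsilon_n+\epsilon_n\nu(U_n)+o(\epsilon_n).
\]
Therefore $\nu(\{\sigma\})\ge\Gamma$. As $\Gamma$ does not depend on $\sigma$, there are finitely many noncut points, and each is an atom. Join them by a finite tree in $\Sigma$. No proper subcontinuum of a continuum contains all its noncut points \cite[Chapter VI]{Na}, so this tree is $\Sigma$.
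\end{proof}

\section{Bounding the number of loops}\label{sec:upper}

As in \cite{BS,PS}, we open loops at typical points and spend the saved length elsewhere. Loss and gain are now of the same order, so we need their exact constants. Attaching the new piece at the edge of a gap will give a strict inequality, which is needed in odd dimensions.

\subsection{Exchanging gaps for a spike}

\begin{definition}[Test]
Fix $\Sigma$ and $\pi$. A \textit{test} consists of a Borel set $A\subseteq X$, a vector $w$ with $\|w\|\le1$, and a continuous $\psi:X\to\R$ with $\psi(0)>0$, such that for some Borel $\delta:A\to(0,\infty)$,
\[
\|z(x)+\epsilon(y-w)\|\le\|z(x)\|-\epsilon\psi(y)
\]
whenever $x\in A$, $y\in X$, and $0<\epsilon(1+\|y\|)\le\delta(x)$.
\end{definition}

\begin{proposition}[Loop inequality]\label{prop:loop}
Let $\Sigma$ be a minimizer with $\mu(\Sigma)=0$ and $b(\Sigma)\ge b$ for an integer $b\ge1$. Let $(A_j,w_j,\psi_j)$ be finitely many tests such that $\sum_j\chi_{A_j}\ge k>0$ holds $\mu$-a.e. Then, for some unit vector $v$,
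\[
4bk<\sum_j\frac1{I_j},\qquad\text{where }I_j:=\int_\R\psi_j(sv)_+\,ds\in(0,\infty].
\]
\end{proposition}

\begin{proof}
Let $A_j^n=\{x\in A_j\mid\delta_j(x)\ge1/n\}$ and $\nu_j^n=\pi_\#(\chi_{A_j^n}\mu)$. Let $m$ and $m_j^n$ be the densities of the absolutely continuous parts of $\nu$ and $\nu_j^n$ with respect to $\Hh$ on $\Sigma$. Put $m_j=\lim_nm_j^n$, so that $\sum_jm_j\ge km$ almost everywhere.

By the Lebesgue--Besicovitch differentiation theorem, almost every point $\sigma$ of an arc in $\Sigma$ has the following properties:
\begin{itemize}
\item[(i)] $\Hh(\Sigma\cap B_\epsilon(\sigma))=2\epsilon+o(\epsilon)$, and $\sum_jm_j(\sigma)\ge km(\sigma)$;
\item[(ii)] the arclength parametrization has a unit derivative $v$ at $\sigma$;
\item[(iii)] $\epsilon^{-1}\int f((p-\sigma)/\epsilon)\,d\nu(p)\to m(\sigma)\int_\R f(sv)\,ds$ for all $f\in C_c(X)$, and likewise for each $\nu_j^n$.
\end{itemize}
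Take a connected finite graph $G\subseteq\Sigma$ and $b$ of its edges outside a spanning tree. In the interior of each, choose such a point $\sigma_i$, with tangent $v_i$. Label them so that $m(\sigma_1)$ is largest, and put $a=1/(2b)$.

\textit{Opening the loops.} Every small sphere about $\sigma_i$ meets $G$ at least twice. By (i) and Eilenberg's inequality, there is a radius $\rho_i\in[a\epsilon,a\epsilon+o(\epsilon)]$ whose sphere meets $\Sigma$ exactly twice. The two points lie on $G$ and equal $\sigma_i\pm a\epsilon v_i+o(\epsilon)$. Let
\[
\Sigma_\epsilon=\Sigma\setminus\bigcup_iB_{\rho_i}(\sigma_i).
\]
The set $G\cap\Sigma_\epsilon$ is connected, and an arc of $\Sigma$ can enter a removed ball only through it. So $\Sigma_\epsilon$ is a continuum, and its length is at most $\ell-\epsilon$.

By (i) and connectedness, each removed point is within $o(\epsilon)$ of the corresponding tangent line. Thus if $\pi(x)=\sigma_i+\epsilon y$ is removed, the distance from $x$ increases by at most
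\begin{equation}\label{eq:loss}
\epsilon(a-\|y\|)_++o(\epsilon).
\end{equation}
By (iii),
\[
\J(\Sigma_\epsilon)-\J(\Sigma)\le\epsilon^2a^2\sum_im(\sigma_i)+o(\epsilon^2)\le\frac{m(\sigma_1)}{4b}\epsilon^2+o(\epsilon^2).
\]
In particular $m(\sigma_1)>0$, by Lemma \ref{lem:quad}.

\textit{Attaching a spike.} Write $v=v_1$. Attach the segment $[p,p+\epsilon w_j]$ at the boundary point $p=\sigma_1+a\epsilon v+o(\epsilon)$. This gives a set in $\Sl$. Fix $n$ and $R$. If $x\in A_j^n$ and $\pi(x)=\sigma_1+\epsilon y$ with $\|y\|\le R$, then for small $\epsilon$,
\[
\|x-p-\epsilon w_j\|\le\|z(x)\|-\epsilon\psi_j(y-av)+o(\epsilon).
\]
For these $x$, use the better of this bound and \eqref{eq:loss}. Apply minimality and (iii), let $\epsilon\to0$, and then let $n,R\to\infty$. We obtain
\[
m_j(\sigma_1)\int_\R\bigl((a-|s|)_++\psi_j((s-a)v)\bigr)_+\,ds\le\frac{m(\sigma_1)}{4b}
\]
whenever $m_j(\sigma_1)>0$. The integral is then finite, and it exceeds $I_j$ because $\psi_j(0)>0$. Hence $m_j(\sigma_1)\le m(\sigma_1)/(4bI_j)$ for every $j$, with strict inequality when $m_j(\sigma_1)>0$. Sum over $j$ and use (i).
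\end{proof}

\subsection{Choosing the tests}

\begin{corollary}[Upper bound for the Manhattan norm]\label{cor:l1}
Let $X=\ell_1^d$, and let $\Sigma$ be a minimizer with $\mu(\Sigma)=0$. Then $b(\Sigma)\le\lfloor d/2\rfloor-1$. If $\mu$ is absolutely continuous, then $b(\Sigma)=0$.
\end{corollary}
\begin{proof}
For each of the $2d$ vectors $w=\pm e_j$, take
\[
A=\{x\mid w\cdot z(x)>0\},\qquad\psi(y)=1-w\cdot y-\sum_{i\ne j}|y_i|.
\]
This is a test, with $\delta(x)=w\cdot z(x)$. For a unit vector $v$, the function $s\mapsto\psi(sv)$ decreases at rate $1$ on one side of $0$ and at rate $1-2|v_j|$ on the other. So $I=\infty$ if $|v_j|\ge\frac12$, and otherwise
\[
\frac1I=\frac{1-2|v_j|}{1-|v_j|}\le1-|v_j|.
\]
The reciprocals therefore sum to at most $2(d-1)$. Proposition \ref{prop:loop} with $k=1$ gives $b<(d-1)/2$, which is the first claim.

The projection of $\Sigma$ to any coordinate $2$-plane has zero area. So for Lebesgue-a.e.\ $x$, at most one coordinate of $z(x)$ vanishes. For absolutely continuous $\mu$ we may thus take $k=d-1$, and $b\ge1$ is impossible.
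\end{proof}

For a general norm we average over the unit ball. This is the device behind Nasz\'odi's bound on the fractional illumination number \cite{Nz}.

\begin{corollary}[Upper bound for general norms]\label{cor:general}
For any norm on $\R^d$, a minimizer with $\mu(\Sigma)=0$ has $b(\Sigma)<(d+2)^22^{d-1}$.
\end{corollary}
\begin{proof}
Let $t=2/(d+2)$ and $\rho=(1-t)/2$. Then $\rho^d>2^{-d-3}$, since $(1+2/d)^d<8$. Let $w_1,\dots,w_N$ be the points of a lattice in the closed unit ball. If the lattice is fine enough, every ball of radius $\rho$ inside the unit ball contains at least $2^{-d-3}N$ of them. Put
\[
A_j=\Bigl\{x\notin\Sigma\ \Big|\ \Bigl\|w_j-(1-\rho)\frac{z(x)}{\|z(x)\|}\Bigr\|\le\rho\Bigr\},\qquad\psi_j(y)=t-\|y\|.
\]
By the triangle inequality these are tests, with $\delta(x)=\|z(x)\|$. Here $I_j=t^2$ and $k=2^{-d-3}N$, so Proposition \ref{prop:loop} gives $4b<2^{d+3}t^{-2}$.
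\end{proof}

\section{Minimizers without atoms}\label{sec:examples}

Each example starts from a measure on a set $\Sigma_0$ and spreads it a short distance in several transverse directions. The work lies in excluding all competitors. We do so by a convexity argument, which reduces the transverse motion of a competitor to a single jump.

\subsection{Two reductions}

Let $\Sigma_0\in\Sl$. Let $y$ be a random point of $\Sigma_0$ with law $\mu_0$, and let $w$ be a random unit vector, which may depend on $y$. Define
\[
\J_t(\Sigma):=\mathbb E\dist(y+tw,\Sigma).
\]

\begin{lemma}[Thickening]\label{lem:thick}
Assume that
\begin{itemize}
\item[(a)] $\Sigma_0$ is the only member of $\Sl$ containing $\supp\mu_0$;
\item[(b)] for some $\delta>0$, we have $\J_t(T)\ge t$ for all $t\in[0,\delta]$ and all polygonal trees $T$ of length at most $\ell$ at Hausdorff distance less than $\delta$ from $\Sigma_0$.
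\end{itemize}
Let $\mu$ be the law of $y+tw$, where $t$ is an independent random variable with support $[0,r]$. If $r>0$ is small enough, then $\Sigma_0$ is the unique minimizer.
\end{lemma}
\begin{proof}
A minimizer $\Sigma$ satisfies $\J(\Sigma)\le\J(\Sigma_0)\le\mathbb Et$, so $\J_0(\Sigma)\le2r$. By (a) and the theorems of Blaschke and Go\l\k{a}b, $\Sigma$ is at Hausdorff distance less than $\delta$ from $\Sigma_0$ once $r\le\delta$ is small. Polygonal approximation and (b) give $\J_t(\Sigma)\ge t$ on $[0,r]$. Since $\J(\Sigma)\le\mathbb Et$ and $t\mapsto\J_t(\Sigma)$ is continuous, equality holds throughout $[0,r]$. At $t=0$ this says $\supp\mu_0\subseteq\Sigma$, so $\Sigma=\Sigma_0$.
\end{proof}

A \textit{branch} of a finite tree $T$ is a component of $T\setminus\{p\}$, where $p$ is interior to an edge.

\begin{lemma}[Reduction to one jump]\label{lem:jump}
Let $h=(h_j):T\to\R^q$ be Lipschitz, and put $V=\sum_j\Var h_j$. Let $\mathcal G(h)$ be a finite sum of integrals of suprema, over subsets of $T$, of affine functions of $h(p)$. Assume that $\mathcal G$ is unchanged when a constant vector is added to $h$. Then
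\[
\mathcal G(h)\le\sup\{\mathcal G(V\chi_Se_j)\mid 1\le j\le q,\ S\text{ a branch of }T\}.
\]
\end{lemma}
\begin{proof}
Assume $V>0$, and orient $T$ away from a root. Up to a constant, $h_j=\int_T\chi_{S_p}h_j'(p)\,dp$, where $S_p$ is the branch beyond $p$. Where $h_j'(p)<0$, we may replace $-\chi_{S_p}$ by the indicator of the opposite branch, as this only changes the constant. So up to a constant, $h$ is the average of functions $V\chi_Se_j$ with respect to the probability measure $V^{-1}|h_j'(p)|\,dp$ on pairs $(j,p)$. The supremum of an average is at most the average of the suprema.
\end{proof}

\subsection{An inequality on the circle}

In the next estimate, $s$ is the position of a competitor along a loop, and $h_j$ is its height in the $j$th transverse direction. The number $g$ is the gap it leaves, and $e$ is the length it spends on anything other than covering the loop.

\begin{proposition}[Gain against gap]\label{prop:circle}
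Let $C$ be a circle of length $L$ with arclength distance $d_C$, and let $k\ge1$. Let $T$ be a finite tree, and let $s:T\to C$ and $h_0,\dots,h_k:T\to\R$ be Lipschitz. Put
\[
g=L-|s(T)|,\qquad e=\Var s+\sum_j\Var h_j-|s(T)|.
\]
Then, for some $a\ge0$,
\[
\sum_{j=0}^k\int_C\sup_T\Bigl(h_j-\frac1k\sum_{l\ne j}h_l-d_C(y,s)\Bigr)dy\le e(e+a)-\frac k4(g+a)^2.
\]
\end{proposition}
\begin{proof}
Let $V=\sum_j\Var h_j$, so that $V\le e$. The left side is unchanged by adding constants to the $h_j$. By Lemma \ref{lem:jump} and symmetry, we may evaluate it at $h_0=V\chi_S$ and $h_1=\dots=h_k=0$.

The sets $A=s(\overline S)$ and $B=s(T\setminus S)$ are connected. Put $D=L-|B|$. Since $|A|+|B|\le\Var s$, we have $|A|\le D-g+e-V$. The term $j=0$ is therefore at most
\[
\int_C(V-d_C(y,A))_+\,dy\le V|A|+V^2\le V(D-g+e).
\]
Each other term equals $-\int_Cf$, where $f(y)=\min\{V/k+d_C(y,A),\,d_C(y,B)\}$. For $0<t<V/k$ we have $|\{f>t\}|\ge D-2t$. For every $t>0$ we have $|\{f>t\}|\ge(g-2t)_+$, because $f\ge d_C(\cdot,s(T))$. Hence
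\[
\int_Cf\ge\frac{VD}k-\frac{V^2}{k^2}+\Bigl(\frac g2-\frac Vk\Bigr)_+^2.
\]
On adding the terms, $D$ cancels, and the sum is at most
\[
Ve-Vg+\frac{V^2}k-k\Bigl(\frac g2-\frac Vk\Bigr)_+^2=V(e+a)-\frac k4(g+a)^2,
\]
where $a=(2V/k-g)_+$. This bound does not depend on $S$.
\end{proof}

\subsection{Chains of linked squares}

\begin{theorem}[Minimizers with loops]\label{thm:chain}
Let $Z$ be a finite-dimensional normed space, and let $W\subseteq Z$ be a set of unit vectors at mutual distance $2$. Let $X=\ell_1^3\oplus_1Z$, and let $b\ge1$ be an integer with $4b\le\#W+2$. Then there are a budget and a measure with $\mu(B_\rho(x))\le C\rho^2$ whose unique minimizer has exactly $b$ loops and no atom.
\end{theorem}

\begin{proof}
For $1\le i\le b$, let $(f_i,f_i')=(e_2,e_3)$ if $i$ is odd, and $(e_3,e_2)$ if $i$ is even. Let $C_i$ be the boundary of the square
\[
R_i=\{ue_1+vf_i\mid9i\le u\le9i+10,\ |v|\le5\}.
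\]
Consecutive curves $C_i$ are linked. For $i<b$, the \textit{bridge} $I_i=[9i+9,9i+10]e_1$ joins $C_i$ to $C_{i+1}$, and it leaves both along their inner normals. Put
\[
\Sigma_0=\bigcup_iC_i\cup\bigcup_iI_i,\qquad\ell=41b-1,\qquad k=\#W+2.
\]
At a point $y\in C_i$ other than a corner, let $w_0$ be the outer unit normal in the plane of $R_i$. Let $w_1,\dots,w_k$ list $W\cup\{\pm f_i'\}$. We apply Lemma \ref{lem:thick} with $y$ uniform on $\bigcup_iC_i$, with $w$ uniform on $\{w_0,\dots,w_k\}$, and with $t$ uniform on $[0,r]$.

The measure $\mu$ is normalized area on finitely many rectangles, so $\mu(B_\rho(x))\le C\rho^2$. For $y\in C_i$ and $p\in R_i$ we have $\|y+tw_j-p\|=t+\|y-p\|$, and $\Sigma_0\setminus R_i$ is at distance at least $1$ from $C_i$. So for $r<\frac12$, the only closest point to $y+tw_j$ is $y$, and $\Sigma_0$ has no atom. It remains to verify (a) and (b).

\textit{Step 1: condition (a).} The curves $C_i$ and $C_{i+1}$ are at distance $1$, and $I_i$ is the only arc of length $1$ between them. Curves whose indices differ by $n\ge2$ are at distance at least $9n-10>n$.

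Let $\Sigma\in\Sl$ contain every $C_i$. For each $i<b$, choose an arc in $\Sigma$ from $\bigcup_{j\le i}C_j$ to $\bigcup_{j>i}C_j$ whose interior misses all the curves. If a component of $\Sigma\setminus\bigcup_jC_j$ contains these interiors for $n\ge2$ values of $i$, its length exceeds $n$. Only length $b-1$ is available, so the arcs lie in different components and all have length $1$. Thus $\Sigma\supseteq\Sigma_0$. A strictly larger continuum would be longer, so $\Sigma=\Sigma_0$.

For (b), let $\delta$ be small in terms of $b$, let $T$ and $t$ be as in that condition, and write
\[
\mathcal G(T)=\sum_{i=1}^b\sum_{j=0}^k\int_{C_i}\bigl(t-\dist(y+tw_j,T)\bigr)\,dy.
\]
We must show that $\mathcal G(T)\le0$. Note that a closest point of $T$ to $y+tw_j$ lies within $3\delta$ of $y$.

\textit{Step 2: single crossings.} Divide $\Sigma_0$ into its bridges and the $8b$ half-sides of its squares. For each such segment $E$ and each $c\in[3\delta,|E|-3\delta]$, consider the cross-section at position $c$ of the $\delta$-neighbourhood of $E$. These cross-sections are disjoint, and $T$ can leave the tube between two of them only through its ends.

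Let $N_E(c)$ count the points of $T$ mapped into the cross-section. Then $\sum_E\int N_E\le\ell$. The set $\{N_E=0\}$ has diameter at most $2\delta$, since otherwise part of $T$ would be trapped between two empty cross-sections. As $\sum_E|E|=\ell$, it follows that $N_E=1$ outside a set of measure $O(\delta)$. Below we use only cross-sections with $N_E=1$ which contain no vertex of $T$.

On each half-side, choose five of them, at positions in $[1,4]$ at least $\frac12$ apart. They bound four consecutive closed pieces of $T$. Each component of a piece contains one of its two crossing points. At most one piece is disconnected, as otherwise the part of $T$ between the two breaks would be separated from the rest. So we can select two adjacent connected pieces. Call their common cross-section a \textit{gate}.

\textit{Step 3: flattening at the gates.} Near a side of $R_i$, let the \textit{depth} $\tau$ be the positive part of the coordinate along the inner normal of that side. Move each point of each selected piece $P$ outwards by its depth. At the crossing point of $P$ which is not on the gate, insert an edge joining the old and new positions. Call the resulting polygonal tree $T'$.

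Since the normal is a coordinate direction of $\ell_1^3$, moving $P$ saves length $\Var(\tau|_P)$. Since $P$ is connected, the inserted edge has length at most $\Var(\tau|_P)+\min_P\tau$. Hence $T'$ has length at most $\ell+\theta$, where
\[
\theta:=\sum_P\min_P\tau\le16b\delta.
\]
The points $y+tw_j$ have depth zero. If a closest point $p$ to one of them is moved, it comes closer by $\tau(p)$. So no distance in $\mathcal G$ increases. For $y$ in an interval of length at least $\frac12-6\delta$ alongside $P$, all $k+1\ge5$ distances decrease by at least $\min_P\tau$. Therefore
\begin{equation}\label{eq:flatten}
\mathcal G(T)\le\mathcal G(T')-\theta.
\end{equation}

\textit{Step 4: heights and positions.} Cut $T'$ at a single crossing in the middle third of each bridge. This gives subtrees $T_1,\dots,T_b$, with $T_i$ containing the closest points to $y+tw_j$ for all $y\in C_i$.

Fix $i$. Write $p=p'+p''$, with $p'$ in the plane of $R_i$ and $p''\in\R f_i'\oplus_1Z$. Let $\bar p\in R_i$ be obtained by truncating the coordinates of $p'$. Define
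\[
h_0(p)=\|p'-\bar p\|,\qquad h_j(p)=(1-\|w_j-p''\|)_+\quad(1\le j\le k).
\]
The $1$-Lipschitz functions $1-\|w_j-p''\|$ have nonpositive pairwise sums, because $\|w_j-w_l\|=2$. In particular, at most one of them is positive. It follows that $p\mapsto(\bar p,h_0,\dots,h_k)$ is $1$-Lipschitz for the $\ell_1$ norm on the target. We also have, for $y\in C_i$,
\begin{equation}\label{eq:heights}
t-\|y+tw_j-p\|\le h_j(p)-\sum_{l\ne j}h_l(p)-\|y-\bar p\|.
\end{equation}
For $j\ge1$, this follows from the pairwise sums together with
\[
t-\|tw_j-p''\|\le1-\|w_j-p''\|,\qquad\|y-p'\|=\|y-\bar p\|+h_0(p).
\]
For $j=0$, it follows from
\[
\|y+tw_0-p'\|\ge t+\|y-\bar p\|-h_0(p),\qquad\|p''\|\ge\sum_{l\ge1}h_l(p).
\]

The eight gates of $C_i$ divide $T_i$ into four side regions and four corner regions. On a side region, let $s(p)$ be the coordinate projection of $\bar p$ onto that side. On a corner region, use coordinates in which the corner is the origin and $R_i$ lies in the positive quadrant, and put
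\[
s(p)=\bar p-\min\{\bar p_1,\bar p_2\}(1,1).
\]
The depth vanishes at the gates, so the definitions agree there, and $s:T_i\to C_i$ is Lipschitz. In a corner region, the signed arclength coordinate of $s(p)$ is $\bar p_1-\bar p_2$. Thus, in either kind of region, $d_{C_i}(y,s(p))\le\|y-\bar p\|$ whenever $y\in C_i$ is within $3\delta$ of $p$. Since the heights are nonnegative, \eqref{eq:heights} bounds the contribution of $C_i$ to $\mathcal G(T')$ by the left side in Proposition \ref{prop:circle}.

\textit{Step 5: summing over the loops.} On corner regions $\Var s\le\Var\bar p$, and on side regions $\Var s=\Var\bar p-\Var\tau$. A cut point on a bridge is joined within its side region to a gate, so $\Var\tau$ on that region is at least its depth. Its depths relative to the two adjacent squares add up to $1$. Hence
\[
\sum_{i=1}^b\Bigl(\Var(s|_{T_i})+\sum_j\Var(h_j|_{T_i})\Bigr)\le\ell+\theta-(b-1)=40b+\theta.
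\]
Let $g_i,e_i,a_i$ be the numbers given by Proposition \ref{prop:circle} for $T_i$. Put $\gamma=\sum_ig_i$ and $\alpha=\sum_ia_i$. The last display says that $\sum_ie_i\le\gamma+\theta$. Every point of $C_i$ is within $\delta$ of $s(T_i)$, so $\gamma\le2b\delta$. Using $k\ge4b$ and the Cauchy--Schwarz inequality,
\begin{align*}
\mathcal G(T')&\le\sum_ie_i(e_i+a_i)-b\sum_i(g_i+a_i)^2\\
&\le(\gamma+\theta)(\gamma+\theta+\alpha)-(\gamma+\alpha)^2\\
&\le2\gamma\theta+\theta^2+\alpha(\theta-\alpha)\le2\theta(\gamma+\theta).
\end{align*}
For small $\delta$ this is at most $\theta$, and \eqref{eq:flatten} gives $\mathcal G(T)\le0$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:l1} and \ref{thm:general}]
The upper bounds are Corollaries \ref{cor:l1} and \ref{cor:general}. For the Manhattan norm, apply Theorem \ref{thm:chain} to $Z=\ell_1^{d-3}$ and its $2d-6$ signed basis vectors. The condition on $b$ becomes $4b\le2d-4$. For Theorem \ref{thm:general}, take $Z=\ell_\infty^{d-3}$ and $W=\{\pm1\}^{d-3}$.
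\end{proof}

\subsection{A minimizer with infinitely many endpoints}

A planar set in $\ell_1^3$ has only two directions out of its plane. We compensate by concentrating mass near each endpoint, so strongly that it is almost an atom at every scale. The set is a comb with alternating teeth, a shape familiar from rectilinear Steiner trees \cite{Hw}.

For $i\ge1$, put $\ell_i=\exp(-4^i)$. Let $\Sigma_0\subseteq\ell_1^2$ be the union of the \textit{spine} $[-1,1]\times\{0\}$ and the \textit{teeth}
\[
\{2\cdot4^{-i}\}\times[0,\ell_i],\qquad\{3\cdot4^{-i}\}\times[-\ell_i,0].
\]
Let $\ell=2+2\sum_i\ell_i$. The \textit{tips} are the two ends of the spine and the free ends of the teeth.

\begin{lemma}[Connecting the tips]\label{lem:tips}
A polygonal tree in $\ell_1^2$ through the ends of the spine and the tips of the teeth with $i\le k$ has length at least $2+2\sum_{i\le k}\ell_i$.
\end{lemma}
\begin{proof}
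Every vertical line with abscissa in $(-1,1)$ is met, which accounts for horizontal variation $2$. For $i\le k$, consider the strip over $[4^{-i},4\cdot4^{-i}]$. If almost every line in its left third is met at least twice, there is additional horizontal variation $4^{-i}\ge2\ell_i$. The same holds for the right third. Otherwise each of these thirds contains a line met only once. The arc between the two tips of index $i$ then stays in the strip, and it contributes vertical variation $2\ell_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:comb}]
Let $M(\rho)=1/\log(1/\rho)$, with $M(0)=0$. This function is increasing and concave on $[0,\ell_1]$. Call the teeth, and the two end segments of the spine of length $\ell_1$, \textit{terminal segments}. On each of them, take the measure which gives mass $M(\rho)$ to the part within $\rho$ of the tip. Let $\lambda$ be the sum of these measures and of length measure on the spine. As $M(\ell_i)=4^{-i}$, the measure $\lambda$ is finite, and its support is $\Sigma_0$.

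A small ball of radius $\rho$ meets at most one terminal segment apart from the teeth with $4^{-i}\le2\rho$. Hence
\begin{equation}\label{eq:ballmass}
\lambda(B_\rho(y))\le M(2\rho)+8\rho.
\end{equation}
Let $\mu$ be the normalized product of $\lambda$ with length measure on $[-r,r]e_3$. By \eqref{eq:ballmass}, $\sup_x\mu(B_\rho(x))=o(\rho)$ and $\Sigma_0$ has no atom. We apply Lemma \ref{lem:thick} with $w=\pm e_3$. Condition (a) is clear.

Write a tree as in (b) as $(s,h):T\to\ell_1^2\oplus_1\R$, and put $V=\Var h$. Then $\Var s\le\ell-V$. By Go\l\k{a}b's theorem, $V$ is as small as we like when $\delta$ is small. It suffices to show that $\int F\,d\lambda\le0$, where
\[
F(y)=\sup_T(h-\|y-s\|)+\sup_T(-h-\|y-s\|).
\]
This is clear if $V=0$. Otherwise, by Lemma \ref{lem:jump}, we may take $h=V\chi_S$ for a branch $S$ at a point $p_*$.

Let $f$, $f_1$, and $f_2$ be the distances to $s(T)$, $s(\overline S)$, and $s(T\setminus S)$. Then $F\le-2f+(V-|f_1-f_2|)_+$. Treating the cases $f\ge4V$ and $f<4V$ separately gives
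\begin{equation}\label{eq:F}
F\le-\tfrac74f+V\chi_\Omega,\qquad\Omega:=\{f_1\le5V\}\cap\{f_2\le5V\}.
\end{equation}
All asymptotics below are as $V\to0$, uniformly in the tree and the branch.

\textit{The loss.} Put $\eta=V/\log(1/V)$, and let $k$ be the largest index with $\ell_k\ge\eta$. Consider the $N=2k+2=O(\log\log(1/V))$ tips in Lemma \ref{lem:tips}, and let $\gamma$ be the sum of $f$ over them. Attaching them to $s(T)$ by segments gives a tree of length at most $\ell-V+\gamma$. By Lemma \ref{lem:tips}, any tree through them has length at least $\ell-4\eta$. So $\gamma\ge(1-o(1))V$. Integrating over the parts of the terminal segments within $\eta$ of these tips gives
\begin{equation}\label{eq:combloss}
\int f\,d\lambda\ge(\gamma-N\eta)M(\eta)\ge(1-o(1))\gamma M(V).
\end{equation}
If $\gamma\ge V^{3/4}$, this exceeds $V\lambda(\Sigma_0)$ and we are done. So assume $\gamma<V^{3/4}$.

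\textit{The gain.} Let $y\in\Omega$. Choose $p_1\in\overline S$ and $p_2\in T\setminus S$ whose images are within $5V$ of $y$. The arc from $p_1$ to $p_2$ passes through $p_*$, so its length $L$ under $s$ is at least $\|y-s(p_*)\|-5V$.

In the enlarged tree, the paths from the $N$ tips first meet this arc in at most $N$ points. Some subarc of length at least $L/(N+1)$ has none of these points in its interior. Delete that interior together with everything hanging from it, and add the segment $[s(p_1),s(p_2)]$. The tips remain connected, so
\[
\ell-4\eta\le\ell-V+\gamma+10V-\frac L{N+1}.
\]
Thus $L=O(NV^{3/4})$, and $\Omega\subseteq B_{V^{2/3}}(s(p_*))$. By \eqref{eq:ballmass}, $\lambda(\Omega)\le(\frac32+o(1))M(V)$. Together with \eqref{eq:F} and \eqref{eq:combloss}, this gives
\[
\int F\,d\lambda\le\bigl(-\tfrac74+\tfrac32+o(1)\bigr)VM(V)<0.\qedhere
\]
\end{proof}

\subsection{A loop for a bounded density}

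Finally, we flatten the unit ball near the directions in which the mass is spread, so that the mass can fill open sets. We make no attempt to optimize the dimension.

\begin{proof}[Proof of Theorem \ref{thm:ac}]
Let $n=22000$. For $p=(p_1,p_2,p',p'')\in\R^2\times\R^n\times\R^n$, define
\[
\|p\|=\max\Bigl\{|p_1|+|p_2|+\tfrac12\|p'\|_1+\tfrac12\|p''\|_1,\ |p_1|+\|p'\|_\infty,\ |p_2|+\|p''\|_\infty\Bigr\}.
\]
Let $\Sigma_0$ be the boundary of $[0,1]^2$ in the first factor, and let $\ell=4$. Assign the $n$ coordinates of $p'$ to the sides parallel to $e_1$, and those of $p''$ to the sides parallel to $e_2$.

Let $y$ be uniform on $\Sigma_0$. If $y$ lies on the side $E$, choose an assigned coordinate $j$ and a sign uniformly. Then choose $w$ uniformly among the vectors with $w_j=\pm1$, with zero component along $E$, and with the absolute values of the other coordinates summing to at most $\frac12$. These vectors have norm $1$. Give $t$ a density proportional to $t^{d-2}$ on $[0,r]$, where $d=2n+2$. For small $r$, the law of $y+tw$ is uniform on a union of $8n$ convex polytopes with disjoint interiors.

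If $s_E$ denotes the coordinate along $E$, then
\begin{equation}\label{eq:acdist}
\|y+tw-p\|\ge t\mp p_j+|s_E(y)-s_E(p)|.
\end{equation}
In particular, a closest point $p\in\Sigma_0$ has $s_E(p)=s_E(y)$, so $\Sigma_0$ has no atom. Condition (a) of Lemma \ref{lem:thick} is clear. We verify (b) with $\delta=\frac1{10}$.

Since $T$ has length at most $4$, there are $c_1,c_2\in(\frac13,\frac23)$ such that each hyperplane $\{p_i=c_i\}$ has at most $12$ preimages in $T$. For a side $E$, take the hyperplane parallel to $E$, and let $T_E$ be the part of $T$ in the closed half-space containing $E$. It has at most $12$ components, and it contains the closest points to $y+tw$ for $y\in E$. By \eqref{eq:acdist}, it suffices to show that
\[
\mathcal G:=\sum_E\sum_{j\text{ assigned to }E}\int_0^1\Bigl(\sup_{T_E}(p_j-|u-s_E|)+\sup_{T_E}(-p_j-|u-s_E|)\Bigr)du\le0.
\]

Put $g_E=|[0,1]\setminus s_E(T_E)|$ and $\omega_E=\Var(s_E|_{T_E})-(1-g_E)\ge0$, and let $g$ and $\omega$ be their sums over the four sides. Let $V$ be the sum of the variations of the last $2n$ coordinates. The first expression in the norm gives $\omega+V/2\le g$.

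By Lemma \ref{lem:jump}, we may take one of these $2n$ coordinates to be $V\chi_S$ and the others to be zero. The set $[0,1]\setminus s_E(T_E)$ has at most $13$ components. So a term of $\mathcal G$ with a zero coordinate is at most $-g_E^2/26$, and these terms sum to at most $-(n-1)g^2/104$.

Two terms remain. In each, let $A=s_E(T_E\cap\overline S)$ and $B=s_E(T_E\setminus S)$. These sets consist of at most $13$ intervals in total, and $|A\cap B|\le\omega_E$. The integrand is at most $V$, and it is nonpositive unless $u$ is within $V$ of both $A$ and $B$. So the term is at most $V(\omega_E+26V)$. Altogether,
\[
\mathcal G\le V(\omega+52V)-\frac{n-1}{104}g^2\le\Bigl(208-\frac{n-1}{104}\Bigr)g^2\le0.\qedhere
\]
\end{proof}

\begin{remark}
The bounds in Theorem \ref{thm:general} differ by a factor of order $d^2$, and we do not know the true order. We also leave open whether, under \eqref{H}, some norm on $\R^3$ admits a loop, and whether some norm on $\R^2$ admits infinitely many endpoints.
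\end{remark}

\end{document}
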